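# Near-Optimal Sample Complexity of the On-Policy Two-Time-Scale Natural Actor-Critic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tabular two-time-scale natural actor-critic algorithm follows its current policy along a single trajectory, and makes one temporal difference update and one policy update per sample. Khodadadian, Doan, Romberg and Maguluri proved that, with $\epsilon$-greedy exploration, it finds a $\delta$-optimal policy from $\tilde{\mathcal O}(1/\delta^6)$ samples if every policy is ergodic. The exponent $2$ has since been reached by other algorithms, which sample off-policy, freeze the policy during evaluation, or assume sufficient exploration.

We show that the original algorithm already has this exponent. With suitable step sizes, it finds a $\delta$-optimal policy with probability $1-\zeta$ from $\mathcal O\big(\delta^{-2}(\log(1/\zeta)+\sqrt{\log(1/\delta)})\big)$ samples, while every algorithm needs $\Omega(\delta^{-2}\log(1/\zeta))$. The exploration parameter may be zero, and only one optimal policy has to be irreducible. We also prove $\tilde{\mathcal O}(\sqrt T)$ regret and an $\mathcal O(\sqrt{\log T/T})$ bound for the last iterate. On each fixed problem, the last-iterate error is eventually smaller than any power of $1/T$. The constants are exponential in the effective horizon. They become polynomial if all policies are irreducible and the actor uses the Tsallis mirror map.

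## 1. Introduction

A reinforcement learning agent that cannot restart its environment has to learn from the consequences of its own actions. Actor-critic (AC) methods [9] do this with two coupled recursions. The critic estimates the $Q$-function of the current policy, and the actor moves the policy toward actions with large estimates. When the $Q$-function is known exactly, the natural policy gradient actor converges to a global optimum of the Markov decision process (MDP) at rate $\mathcal O(1/T)$ [1].

Two distinctions matter when the $Q$-function must be learned. A *batch* method freezes the policy while the critic collects data, whereas an *online* method updates both after every transition. An *off-policy* method takes its data from a separate behavior policy, whereas an *on-policy* method executes the policy that it evaluates.

The online, on-policy combination has a specific difficulty. An entry of the critic is updated only when its action is played, so the critic's contraction rate vanishes as the policy becomes deterministic. Khodadadian, Doan, Romberg and Maguluri [7] restored the contraction by $\epsilon$-greedy exploration. They balanced a bias of order $\epsilon$ against critic errors that grow with $1/\epsilon$, and obtained the rate $\tilde{\mathcal O}(T^{-1/6})$. We analyze their algorithm without any uniform contraction of the critic.

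**Main contributions:**

- We improve the sample complexity of the algorithm of [7] from $\tilde{\mathcal O}(1/\delta^6)$ to $\mathcal O\big(\delta^{-2}(\log(1/\zeta)+\sqrt{\log(1/\delta)})\big)$ at confidence $1-\zeta$. For small $\delta$ and $\zeta\le e^{-\sqrt{\log(1/\delta)}}$, this dependence on $\delta$ and $\zeta$ is optimal. The executed policies have regret $\tilde{\mathcal O}(\sqrt T)$.
- We replace ergodicity of all policies by irreducibility of one optimal policy, and we allow $\epsilon=0$.
- We bound the error of the last iterate by $\mathcal O(\sqrt{\log(T/\zeta)/T})$. With the same step sizes, the error on a fixed MDP is $\exp(-\tilde\Omega(\sqrt T))$ for large $T$.
- We show that a change of mirror map gives the $T^{-1/2}$ bounds with polynomial constants under the assumption of [7].

### 1.1 Related works

**Actor-critic:** Convergence of online AC to stationary points is studied in [14, 19]. A global $\delta^{-3}$ bound with compatible function approximation is given in [18]. Kumar et al. obtain $\delta^{-3}$ [10], and $\delta^{-2}$ by adding momentum and a buffer [11]. These last two results use non-Markovian samples and assume sufficient exploration; see [4, Table 1].

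The closest online result is due to Hamza and Chen [4]. They prove an $\mathcal O(\delta^{-2}\log(1/\delta))$ last-iterate bound in expectation, with polynomial constants. They assume only that some policy is irreducible, which is weaker than our assumption. Their data come from a fixed behavior policy of full support. The loss of contraction described above therefore does not arise, and the agent in general incurs linear regret. For an online, on-policy method with no assumed lower bound on action probabilities, the best earlier bound that we know of is that of [7].

**$\epsilon$-greedy and implicit exploration:** Hu, Ji and Telgarsky [5] and Li and Lan [13] observed that mirror descent keeps its divergence from an optimal policy bounded, so that optimal actions continue to be played. Li and Lan derived $\tilde{\mathcal O}(\delta^{-2})$ bounds from this, and used the Tsallis divergence to avoid exponential constants. Ju and Lan [6] obtained a parameter-free version with a high-probability last-iterate bound, assuming an exploring optimal policy. We use both the bounded-divergence induction and the Tsallis remedy. All three works are batch methods, and [6, 13] build a fresh Monte Carlo estimate for each frozen policy. Our critic is a single running table whose errors persist and feed back into its own sampling rates.

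**Stochastic approximation:** Our proof also uses several standard tools:

- the regret argument for natural policy gradient [1, 3] and its gap-dependent refinement [8];
- the Poisson equation for Markovian noise [2];
- comparison with scalar noise recursions [16];
- the quadratic stability of on-policy temporal difference learning [17];
- the summation by parts behind iterate averaging [15], and a small-gain argument [14].

To summarize, the new part of this paper is the analysis of the critic. We split its error into a lag and a fluctuation. The lag dissipates in the unweighted $\ell_1$ norm along the trajectory, and is controlled by the actor's own regret (Lemma 5.4). The fluctuation cancels when it is summed against the policy, because the weight of an action offsets the slow update rate of its entry (Lemma 5.5).

## 2. The Natural Actor-Critic Method

Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma)$ with finite state and action sets, $|\mathcal A|\ge2$, rewards in $[0,1]$ and $\gamma\in(0,1)$. Put
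$$\mathcal X=\mathcal S\times\mathcal A,\qquad n=|\mathcal X|,\qquad H=1/(1-\gamma).$$
We write $x=(s,a)$, $x'=(s',a')$ and $\pi(x)=\pi(a|s)$. The norm $\|\cdot\|$ is the largest absolute entry, and $\mathbf 1_x$ is a coordinate vector.

A policy $\pi$ has discounted value functions $V^\pi$ and $Q^\pi$, with entries in $[0,H]$. It induces a state kernel $P^\pi$ and a state-action kernel $K^\pi(x,x')=\mathcal P(s'|x)\pi(x')$. Let $D(\pi)\in[1,\infty]$ be the largest expected time to reach one state from another under $P^\pi$, taken to be $1$ if there is a single state. It is finite exactly when $P^\pi$ is irreducible. In that case $\mu^\pi$ denotes the stationary distribution, and $\rho^\pi(x)=\mu^\pi(s)\pi(x)$.

The gap of a pair is $\Delta(x)=V^*(s)-Q^*(x)$, and $x$ is *optimal* if $\Delta(x)=0$. Let $\Delta^\pi(s)=\sum_a\pi(a|s)\Delta(s,a)$. The Bellman equations give $V^*-V^\pi=(I-\gamma P^\pi)^{-1}\Delta^\pi$, and hence
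$$\Delta^\pi(s)\le V^*(s)-V^\pi(s)\le H\|\Delta^\pi\|.\tag{2.1}$$
A policy is optimal if $V^\pi=V^*$, that is, if it is supported on optimal pairs. It is $\delta$-optimal if $\|V^*-V^\pi\|\le\delta$.

### 2.1 The two-time-scale algorithm

**Algorithm 1** ([7]). Take $Q_0\in[0,H]^{\mathcal X}$, uniform policies $\pi_0=\hat\pi_0$, any $S_0$, and $A_0\sim\pi_0(\cdot|S_0)$. Write $X_t=(S_t,A_t)$. For $0\le t<T$:

1. Sample $S_{t+1}\sim\mathcal P(\cdot|X_t)$ and $A_{t+1}\sim\hat\pi_t(\cdot|S_{t+1})$.
2. Set $Q_{t+1}=Q_t+\alpha_t\big[\mathcal R(X_t)+\gamma Q_t(X_{t+1})-Q_t(X_t)\big]\mathbf 1_{X_t}$.
3. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta_tQ_{t+1}(s,a))$ for every $s$.
4. Set $\hat\pi_{t+1}=\epsilon_t/|\mathcal A|+(1-\epsilon_t)\pi_{t+1}$.

If $\alpha_t\le1$, the entries of $Q_t$ stay in $[0,H]$. Let $B_t=\sum_{k<t}\beta_k$. The output in [7] is $\hat\pi_{\hat T}$, where $\mathbb P(\hat T=t)=\beta_t/B_T$. We also consider the average $\bar\pi_t=B_t^{-1}\sum_{k<t}\beta_k\hat\pi_k$ and the last iterate $\pi_T$.

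## 3. Main Result: Near-Optimal Finite Time Bounds

**Assumption 3.1.** Some optimal policy $\pi^*$, possibly randomized, satisfies $D(\pi^*)\le D<\infty$.

This holds if every deterministic policy is ergodic, as assumed in [7].

Fix $\zeta\in(0,1)$ and $T\in\mathbb N\cup\{\infty\}$. Put $\ell=\log(4n/\zeta)$ and $\kappa_t=\beta_t/\alpha_t$. Let $\ell_t\ge\ell+\log(t+1)$ be a nondecreasing sequence. Deterministic parameters $\alpha_t\in(0,1]$, $\beta_t>0$ and $\epsilon_t\in[0,1/2]$ are *admissible* if $\alpha_t\ell_t$, $\kappa_t$ and $\epsilon_t$ are nonincreasing for $t\le T$. Define
$$\mathcal E=\kappa_0+\sum_{t<T}\beta_t\big(\alpha_t+\epsilon_t+\ell\beta_t+\ell_t\kappa_t\beta_t\big),\qquad U=H\log(e|\mathcal A|),\qquad p=e^{-U}.$$
For constant parameters and finite $T$, we always take $\ell_t\equiv\ell_T=\ell+\log(T+1)$.

**Theorem 3.1.** *Under Assumption 3.1 there is $c\in(0,1)$, depending only on $|\mathcal S|,|\mathcal A|,\gamma$ and $D$, with the following property. If the parameters are admissible and $\mathcal E\le c$, then with probability at least $1-\zeta$, for all finite $1\le t\le T$,*
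$$\max_s\sum_{k<t}\beta_k\big(V^*(s)-V^{\hat\pi_k}(s)\big)\le U,\qquad \|V^*-V^{\bar\pi_t}\|\le\frac{HU}{B_t},\tag{3.1}$$
*and $\hat\pi_t(x)\ge p$ for every optimal pair $x$.*

We state two corollaries, for constant and for diminishing step sizes. The $\mathcal O$ notation hides dependence on $|\mathcal S|,|\mathcal A|,\gamma$ and $D$, but not on the gaps unless we say so.

**Corollary 3.1.1.** *Suppose Assumption 3.1 holds, $\Lambda\ge\max\{\ell,\sqrt{\ell_T}\}$ and $T\ge4\Lambda$. Use the constant parameters*
$$\alpha=\sqrt{\Lambda/T},\qquad\beta=\frac{c}{6\sqrt{\Lambda T}},\qquad 0\le\epsilon\le\alpha.\tag{3.2}$$
*Then with probability at least $1-\zeta$,*
$$\max_s\sum_{t<T}\big(V^*(s)-V^{\hat\pi_t}(s)\big)\le\frac{6U}{c}\sqrt{\Lambda T},\qquad\|V^*-V^{\bar\pi_T}\|\le\frac{6HU}{c}\sqrt{\frac\Lambda T}.$$
*For $\delta,\zeta\le1/2$, the choice $\Lambda=\ell+\sqrt{\log(T+1)}$ gives a $\delta$-optimal policy after*
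$$T=\mathcal O\Big(\delta^{-2}\big(\log(1/\zeta)+\sqrt{\log(1/\delta)}\big)\Big)$$
*samples. With this $\Lambda$ and $\zeta=1/T$, we have $\mathbb E[V^*(s)-V^{\hat\pi_{\hat T}}(s)]=\mathcal O(\sqrt{\log T/T})$ for every $s$.*

The last statement replaces the rate $\tilde{\mathcal O}(T^{-1/6})$ of [7], for the same output and the same criterion.

**Corollary 3.1.2.** *Suppose Assumption 3.1 holds. Let*
$$\alpha_t=\frac\alpha{(t+1)^\nu},\qquad\beta_t=\frac\beta{(t+1)^\sigma},\qquad\epsilon_t=\frac\epsilon{(t+1)^\xi},$$
*where $1-\sigma<\nu\le\sigma<1$, $\xi>1-\sigma$, $0<\alpha\le1$ and $0\le\epsilon\le1/2$. For every $\zeta$ and all sufficiently small $\beta>0$, with probability at least $1-\zeta$,*
$$\|V^*-V^{\bar\pi_t}\|\le\frac{HU}{\beta\,t^{1-\sigma}}\qquad\text{for all }t\ge1.$$

Every exponent below $1/2$ is thus attained without knowing $T$.

We next turn to the last iterate. Let $\Delta_{\min}$ be the smallest positive gap. If there is none, every policy is optimal.

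**Theorem 3.2.** *Under Assumption 3.1, the constant $c$ can be chosen so that the following also holds. Let $Q_0=0$, and use constant admissible parameters with $\mathcal E+T\beta^2\ell_T\le c$. Then with probability at least $1-\zeta$,*
$$\|V^*-V^{\pi_T}\|\le\frac{18|\mathcal A|HU}{\beta T}.\tag{3.3}$$
*If in addition $6H^2\sqrt{\alpha\ell_T}\le\Delta_{\min}$, then on the same event*
$$\|V^*-V^{\pi_T}\|\le|\mathcal A|H^2\exp\big(U+1-\beta T\Delta_{\min}/2\big).\tag{3.4}$$

The parameters (3.2) with $\Lambda=\ell_T$ qualify, and give the rate $\mathcal O(\sqrt{\ell_T/T})$. They do not involve the gaps, yet (3.4) applies as soon as $T\ge\ell_T^3(6H^2/\Delta_{\min})^4$. For a fixed MDP and fixed $\zeta$, the number of samples needed therefore grows at most like $\log^2(1/\delta)\log\log(1/\delta)$, with a gap-dependent constant.

Without dependence on the gaps, the exponent $2$ cannot be improved. The following is the standard two-point bound, included for completeness.

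**Proposition 3.1.** *Let $0<\delta\le\gamma/8$. There are two MDPs, each with two states, two actions and $D(\pi)\le4$ for all $\pi$, with the following property. If an algorithm observes $T$ transitions and returns a $\delta$-optimal policy with probability at least $1-\zeta$ in both, then*
$$T\ge\frac{\gamma^2}{64\delta^2}\log\frac1{4\zeta}.$$

## 4. The Role of Exploration and Irreducibility

**(I) $\epsilon$-greedy:** An experiment in [7, Section 4] shows Algorithm 1 with $\epsilon=0$ settling on a suboptimal policy. That MDP satisfies Assumption 3.1, so by Corollary 3.1.2 smaller step sizes make this failure as unlikely as desired. The critic may never learn the values of bad actions accurately. It suffices that optimal actions keep probability at least $p$.

**(II) Irreducibility:** Let $\Pi$ be the set of policies with $\pi(x)\ge p$ at all optimal pairs. For $\pi\in\Pi$ we have $P^\pi\ge pP^{\pi^*}$ entrywise. Put $j=\lceil2D\rceil$. By Markov's inequality, $\pi^*$ reaches any given state within $j$ steps with probability at least $1/2$, from any start. Hence $\pi$ does so with probability at least $p^j/2$, and
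$$\bar D:=\sup_{\pi\in\Pi}D(\pi)\le2jp^{-j}.\tag{4.1}$$
Our proof shows that the iterates stay in $\Pi$, so the other policies play no role.

If every deterministic policy is irreducible, then $D_{\max}=\sup_\pi D(\pi)$ is finite by the same argument, because every policy dominates $1/|\mathcal A|$ times a deterministic one. In that case $\bar D\le D_{\max}$.

**(III) Dependence on the horizon:** Our $1/c$ is polynomial in $n,H,\bar D$ and $1/p=(e|\mathcal A|)^H$. The constants of [7] have no such exponential factor, so for Algorithm 1 our improvement concerns the accuracy and the assumptions. Following the idea of [13], the factor can be removed by replacing step 3 with the Tsallis update
$$\pi_{t+1}(a|s)^{-1/2}=\pi_t(a|s)^{-1/2}-\beta_tQ_{t+1}(s,a)+\lambda_t(s).\tag{4.2}$$
Here $\lambda_t(s)$ is the unique number for which the right sides are positive and the probabilities sum to one.

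**Theorem 4.1.** *With the actor (4.2), Theorem 3.1, its corollaries and the bound (3.3) of Theorem 3.2 hold with*
$$U=H\big(2\sqrt{|\mathcal A|}+1\big),\qquad p=U^{-2}.$$
*If every deterministic policy is irreducible, $1/c$ can be taken polynomial in $n$, $H$ and $D_{\max}$.*

## 5. Proof of the Main Results: Two-Time-Scale Analysis

We treat both actors together. For step 3 and for (4.2), respectively, define
$$\Phi_t(x)=\log\frac1{\pi_t(x)},\qquad\Phi_t(x)=\pi_t(x)^{-1/2}+\sum_b\pi_t(b|s)^{1/2}.$$
In both cases $\Phi_t\ge0$, the initial value $\Phi_0$ does not depend on $x$, and $U=H(\Phi_0+1)$. Also $p\le1/|\mathcal A|$, and $\Phi_t(x)\le U$ implies $\pi_t(x)\ge p$.

The letter $C$ denotes a constant bounded by a fixed polynomial in $n,H,\bar D$ and $1/p$. It may change from line to line. We impose finitely many conditions of the form $c\le1/C$, starting with $c\le1/(4H)$. Together with (4.1) and $\bar D\le D_{\max}$, this gives all our claims about $c$. Thus Theorem 4.1 needs no separate proof.

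Set $\epsilon_{-1}=\epsilon_0$ and
$$\eta_t=\min\{1,\sqrt{\alpha_t\ell_t}\},\qquad d_t=(\epsilon_{t-1}-\epsilon_t)+(\eta_t-\eta_{t+1}).$$
The sequences $\beta_t\le\alpha_t\le\eta_t$ are nonincreasing. We have $d_t\ge0$ and $\sum_td_t\le2$, and $d_t=0$ for constant parameters. Further, let
$$\theta_t=Q_t-Q^{\hat\pi_t},\qquad g_t=\|V^*-V^{\hat\pi_t}\|,\qquad G_m=\sum_{t<m}\beta_t(V^*-V^{\hat\pi_t}),$$
$$e_t(x)=|Q_t(x)-V^*(s)|,\qquad\bar e_t=\sum_x\hat\pi_t(x)e_t(x).$$
Note that $\sum_{t<m}\beta_tg_t\le n\|G_m\|$. All time indices below are finite and at most $T$.

The first lemma, proved in Appendix A, collects the properties of the actor. Part (b) says that the critic's target moves at a speed proportional to the current suboptimality.

**Lemma 5.1.** *On every sample path, for all $x$, $t<T$ and $k\le m$:*

*(a)* $|\hat\pi_{t+1}(x)-\hat\pi_t(x)|\le C\beta_t\hat\pi_t(x)\big(e_t(x)+\bar e_t+\alpha_t\big)+d_t$;

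*(b)* $\|Q^{\hat\pi_{t+1}}-Q^{\hat\pi_t}\|\le C(\beta_tg_t+d_t)$;

*(c)* $\Big|\Phi_m(x)-\Phi_k(x)-\sum_{t=k}^{m-1}\beta_t\big(\sum_b\hat\pi_t(b|s)Q_t(s,b)-Q_t(x)\big)\Big|\le C\mathcal E$.

The next proposition reduces Theorem 3.1 to a bound on the critic. Unlike the corresponding step in [7], it keeps the signs of the critic errors.

**Proposition 5.1.** *With $C$ as in Lemma 5.1(c), let*
$$E_m=C\mathcal E+\max_{x\text{ optimal}}\Big|\sum_{t<m}\beta_t\Big(\sum_b\hat\pi_t(b|s)\theta_t(s,b)-\theta_t(x)\Big)\Big|.$$
*Then $\|G_m\|\le H(\Phi_0+E_m)$, and $\Phi_m(x)\le H(\Phi_0+E_m)$ for every optimal $x$.*

### 5.1 Proof of Proposition 5.1

For optimal $x$ and any policy $\pi$,
$$V^\pi(s)-Q^\pi(x)=-(V^*-V^\pi)(s)+\gamma\sum_{s'}\mathcal P(s'|x)(V^*-V^\pi)(s').$$
Substituting $Q_t=Q^{\hat\pi_t}+\theta_t$ in Lemma 5.1(c) gives
$$\Phi_m(x)+G_m(s)\le\Phi_0+E_m+\gamma\|G_m\|.$$
Both terms on the left are nonnegative, and every state has an optimal action. Maximizing over $s$ gives the first claim. Inserting it on the right gives the second, since $1+\gamma H=H$. ∎

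### 5.2 Proof of Theorem 3.1

Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$. The iterates $Q_t,\pi_t,\hat\pi_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the pair $X_{t+1}$ has law $K_t(X_t,\cdot)$, where $K_t=K^{\hat\pi_t}$. Define the stopping time
$$\tau=T\wedge\inf\{t:\hat\pi_t\notin\Pi\},$$
and write $\rho_t=\rho^{\hat\pi_t}$ for $t<\tau$. Put
$$J_t=I+\alpha_t\mathbf 1_{X_t}(\gamma\mathbf 1_{X_{t+1}}-\mathbf 1_{X_t})^\top,\qquad w_{t+1}=\gamma\big(Q^{\hat\pi_t}(X_{t+1})-(K_tQ^{\hat\pi_t})(X_t)\big).$$
The matrix $J_t$ is nonnegative, and $w_{t+1}$ is a martingale difference bounded by $H$. By the Bellman equation,
$$\theta_{t+1}=J_t\theta_t+\alpha_tw_{t+1}\mathbf 1_{X_t}-(Q^{\hat\pi_{t+1}}-Q^{\hat\pi_t}).\tag{5.1}$$
We write $\theta_t=N_t+L_t$. The *fluctuation* $N_t$ is defined by
$$N_0=0,\qquad N_{t+1}=\frac{\eta_{t+1}}{\eta_t}\big(J_tN_t+\alpha_tw_{t+1}\mathbf 1_{X_t}\big),\tag{5.2}$$
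and the remainder $L_t$ is the *lag*. Let
$$F_t(x)=|L_t(x)|+N_t(x)^2,\qquad\bar F_t=\sum_x\hat\pi_t(x)F_t(x).$$

We use four lemmas. The first two are proved in Appendix A, and the other two in Section 5.3.

**Lemma 5.2.** *Let $N$ be given by (5.2) for any martingale difference sequence $w$ bounded by $H$. Then $\|N_t\|\le H^2$ always. The event*
$$\Omega(N)=\{\|N_t\|\le3H^2\eta_t\text{ for all }t\}$$
*has probability at least $1-\zeta/8$. On this event, $\|N_{t+1}-N_t\|\le C(\alpha_t+d_t)$.*

**Lemma 5.3.** *On $\Pi$, the maps $\pi\mapsto\mu^\pi(s)$ and $\pi\mapsto1/\mu^\pi(s)$ are bounded by $C$ and $C$-Lipschitz.*

*Moreover, for each $x$ there are martingale differences $\chi_{t+1}(x)$, with $|\chi_{t+1}(x)|\le C$ and $\mathbb E[\chi_{t+1}(x)^2|\mathcal F_t]\le C\hat\pi_t(x)$, such that the following holds on every path. If $k<m\le\tau$ and the numbers $y_k,\dots,y_{m-1}$ satisfy*
$$|y_t|\le Y,\qquad|y_{t+1}-y_t|\le Y(\alpha_t+d_t),\tag{5.3}$$
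*then*
$$\Big|\sum_{t=k}^{m-1}\beta_ty_t\big(\mathbf 1\{X_t=x\}-\rho_t(x)-\chi_{t+1}(x)\big)\Big|\le CY\Big(\beta_0+\sum_{t=k}^{m-1}\alpha_t\beta_t\Big).$$

**Lemma 5.4.** *On $\Omega(N)$, each sequence $F_t(x)$ satisfies (5.3) with $Y=C$, and*
$$\sum_{t<m}\beta_tF_t(X_t)\le C\mathcal E(1+\|G_m\|)+C\Big|\sum_{t<m}\beta_tN_t(X_t)w_{t+1}\Big|.$$

**Lemma 5.5.** *Let $N$ be as in Lemma 5.2. Fix $x$ and $q\in(0,1]$, and suppose that either $q\ge p$ or the parameters are constant. Put*
$$\phi_t=1/\max\{\hat\pi_t(x),q\},\qquad r_t=\phi_t\hat\pi_t(x)\le1.$$
*There are martingale differences $\psi_{t+1}$ with*
$$|\psi_{t+1}|\le C/q,\qquad\mathbb E[\psi_{t+1}^2|\mathcal F_t]\le C\big(1/q+\phi_t^2\mathbf 1\{X_t=x\}\big),\tag{5.4}$$
*such that on $\Omega(N)$, for all $k<m\le\tau$,*
$$\Big|\sum_{t=k}^{m-1}\beta_t\big(r_tN_t(x)-\psi_{t+1}\big)\Big|\le\frac Cq\Big[\kappa_0\eta_0+\sum_{t=k}^{m-1}\beta_t\Big(\alpha_t+\kappa_t\eta_t\big(r_te_t(x)+\bar e_t\big)\Big)\Big].\tag{5.5}$$
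*The constant $C$ does not depend on $q$.*

To prove the theorem, consider the martingales
$$\sum_{t<m}\beta_tN_t(X_t)w_{t+1},\qquad\sum_{t<m}\beta_t\sum_xF_t(x)\chi_{t+1}(x),\qquad\sum_{t<m}\beta_t\psi_{t+1},$$
the last one for each $(x,q)\in\mathcal X\times\{p,1\}$. There are $2n+2$ of them, and their increments are bounded by $C\beta_t$. By the maximal Azuma–Hoeffding inequality, all of them stay bounded in absolute value by
$$C\Big(\ell\sum_{t<T}\beta_t^2\Big)^{1/2}\le C\sqrt{\mathcal E},$$
except with probability $(4n+4)e^{-2\ell}\le\zeta/4$. Let $\Omega_0$ be the intersection of this event with $\Omega(N)$, so that $\mathbb P(\Omega_0)\ge1-3\zeta/8$. We work on $\Omega_0$ and fix $m\le\tau$.

First apply Lemma 5.3 to $y_t=F_t(x)$ and sum over $x$. Since $\hat\pi_t(x)\le C\rho_t(x)$, Lemma 5.4 gives
$$\sum_{t<m}\beta_t\bar F_t\le C\sqrt{\mathcal E}\,(1+\|G_m\|).\tag{5.6}$$

Next, $Q^{\hat\pi_t}(s,a)\le V^*(s)$ implies
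$$\sum_a\hat\pi_t(a|s)\,|Q^{\hat\pi_t}(s,a)-V^*(s)|=V^*(s)-V^{\hat\pi_t}(s)\le g_t.\tag{5.7}$$
Therefore
$$\bar e_t\le ng_t+\sum_x\hat\pi_t(x)\big(|L_t(x)|+|N_t(x)|\big).\tag{5.8}$$
Using $\kappa_t\eta_t|N_t(x)|\le\kappa_t^2\eta_t^2+N_t(x)^2$ and $\kappa_t^2\eta_t^2\le\ell_t\kappa_t\beta_t$, we get
$$\kappa_t\eta_t\bar e_t\le n\kappa_0g_t+\bar F_t+n\ell_t\kappa_t\beta_t.$$
For $q\in\{p,1\}$ we have $r_te_t(x)\le\bar e_t/p$ and $r_t|L_t(x)|\le\bar F_t/p$. So (5.5) and (5.6) yield
$$\Big|\sum_{t<m}\beta_tr_t\theta_t(x)\Big|\le C\sqrt{\mathcal E}\,(1+\|G_m\|).\tag{5.9}$$

If $q=1$, then $r_t=\hat\pi_t(x)$. If $q=p$ and $x$ is optimal, then $r_t=1$ for $t<\tau$. These two cases cover all the sums in $E_m$, so $E_m\le C\sqrt c\,(1+\|G_m\|)$. Choose $c$ such that $C\sqrt c\le1/(2+2U)$. Proposition 5.1 then gives
$$E_m\le\frac{1+H\Phi_0+HE_m}{2(1+U)}\le\frac{1+E_m}2.$$
Hence $E_m\le1$. It follows that $\|G_m\|\le U$, and that $\Phi_m(x)\le U$ for every optimal $x$. For these $x$,
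$$\hat\pi_m(x)\ge\min\{\pi_m(x),1/|\mathcal A|\}\ge p,$$
so $\hat\pi_m\in\Pi$.

If $\tau<T$, the choice $m=\tau$ is a contradiction. Thus $\tau=T$, which proves the first bound in (3.1) and the claim about optimal pairs. Finally, $\Delta^\pi$ is linear in $\pi$, so (2.1) gives $\|\Delta^{\bar\pi_t}\|\le U/B_t$ and then the second bound in (3.1). ∎

#### 5.2.1 Proof of Corollary 3.1.1

The parameters are admissible because $\alpha\le1/2$. With $c'=c/6$,
$$\kappa_0=\frac{c'}\Lambda,\qquad T\beta(\alpha+\epsilon)\le2c',\qquad T\ell\beta^2=\frac{c'^2\ell}\Lambda,\qquad T\ell_T\kappa_0\beta^2=\frac{c'^3\ell_T}{\Lambda^2}.$$
Hence $\mathcal E\le5c'$, and (3.1) applies with $B_T=c'\sqrt{T/\Lambda}$. In expectation, the failure event contributes at most $H\zeta$.

If $\Lambda=\ell_T$, then also $T\beta^2\ell_T\le c'$, so the condition of Theorem 3.2 holds. ∎

#### 5.2.2 Proof of Corollary 3.1.2

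Take $T=\infty$ and $\ell_t=\ell+1/\nu+\log(t+1)$. Then $\alpha_t\ell_t$ is nonincreasing. The conditions imply $\sigma>1/2$, so all the series in $\mathcal E$ converge, and $\mathcal E\to0$ as $\beta\to0$. Apply (3.1) with $B_t\ge\beta t^{1-\sigma}$. ∎

### 5.3 Proofs of the main lemmas

We use the following form of summation by parts. If $a_t\ge0$ is nonincreasing, and the vectors $v_t,z_t$ have dimension at most $n$ and satisfy $\|v_t\|\le Y$ and $\|z_t\|\le Z$, then
$$\Big|\sum_{t=k}^{m-1}a_t\langle v_t,z_{t+1}-z_t\rangle\Big|\le nZ\Big(2a_kY+\sum_{t=k}^{m-2}a_t\|v_{t+1}-v_t\|\Big).\tag{5.10}$$

*Proof of Lemma 5.4.* The vectors $\theta_t$ and $N_t$ are bounded by $C$. By Lemmas 5.1(b) and 5.2, their increments are bounded by $C(\alpha_t+d_t)$. This proves (5.3) for $F_t(x)$.

By (5.1) and (5.2),
$$L_{t+1}=J_tL_t+(\eta_t-\eta_{t+1})\frac{N_{t+1}}{\eta_{t+1}}-(Q^{\hat\pi_{t+1}}-Q^{\hat\pi_t}).$$
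The matrix $J_t$ changes only the entry at $X_t$, which becomes $(1-\alpha_t)L_t(X_t)+\gamma\alpha_tL_t(X_{t+1})$. Hence, by Lemma 5.1(b),
$$\|L_{t+1}\|_1\le\|L_t\|_1-\alpha_t|L_t(X_t)|+\gamma\alpha_t|L_t(X_{t+1})|+C(\beta_tg_t+d_t).$$
Expanding the square in (5.2) and using $2u(\gamma v-u)\le\gamma v^2-u^2$ gives
$$\|N_{t+1}\|_2^2\le\|N_t\|_2^2-\alpha_tN_t(X_t)^2+\gamma\alpha_tN_t(X_{t+1})^2+2\alpha_tN_t(X_t)w_{t+1}+C\alpha_t^2.$$
Add the two inequalities and put $f_t=F_t(X_t)$. By (5.3), $F_t(X_{t+1})\le f_{t+1}+C(\alpha_t+d_t)$, so
$$\alpha_t(f_t-\gamma f_{t+1})\le\|F_t\|_1-\|F_{t+1}\|_1+2\alpha_tN_t(X_t)w_{t+1}+C(\beta_tg_t+d_t+\alpha_t^2).$$

Multiply by $\kappa_t$ and sum over $t<m$. By (5.10), the left side is at least $(1-\gamma)\sum_{t<m}\beta_tf_t-C\beta_0$, and the differences of $\|F_t\|_1$ contribute at most $C\kappa_0$. The last term contributes at most $C(\kappa_0\|G_m\|+\mathcal E)$. Since $\beta_0\le\kappa_0\le\mathcal E$, the lemma follows. □

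*Proof of Lemma 5.5.* For $\pi\in\Pi$ define
$$v^\pi(x')=\frac{\mathbf 1\{x'=x\}+\gamma\pi(x)\big[\mathcal P(I-\gamma P^\pi)^{-1}\big](x,s')}{\mu^\pi(s')}.$$
No action probability appears in the denominator. By Lemma 5.3 and the resolvent identity, $v^\pi$ is bounded by $C$ and $C$-Lipschitz on $\Pi$. Since $(K^\pi)^i(x,x')=[\mathcal P(P^\pi)^{i-1}](x,s')\,\pi(x')$ for $i\ge1$,
$$\rho^\pi(x')v^\pi(x')=\pi(x)\,(I-\gamma K^\pi)^{-1}(x,x').\tag{5.11}$$

For $t<\tau$ put
$$v_t=\phi_tv^{\hat\pi_t},\qquad y_t(x')=v_t(x')\,[(I-\gamma K_t)N_t](x').$$
Then $|v_t(x)|\le C\phi_t$, and $|v_t(x')|\le C$ for $x'\ne x$. By (5.11),
$$\sum_{x'}\rho_t(x')y_t(x')=r_tN_t(x).$$
We have $|\phi_{t+1}-\phi_t|\le q^{-1}\phi_t|\hat\pi_{t+1}(x)-\hat\pi_t(x)|$. The hypothesis on $q$ gives $\phi_td_t\le Cd_t$. Hence Lemma 5.1(a) implies, for $t+1<\tau$,
$$\|v_{t+1}-v_t\|\le\frac Cq\Big(\beta_t\big(r_te_t(x)+\bar e_t+\alpha_t\big)+d_t\Big).\tag{5.12}$$
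On $\Omega(N)$, each $y_t(x')$ therefore satisfies (5.3) with $Y=C/q$. Lemma 5.3, summed over $x'$, gives
$$\Big|\sum_{t=k}^{m-1}\beta_t\Big(y_t(X_t)-r_tN_t(x)-\sum_{x'}y_t(x')\chi_{t+1}(x')\Big)\Big|\le\frac Cq\Big(\beta_0+\sum_{t=k}^{m-1}\alpha_t\beta_t\Big).\tag{5.13}$$

It remains to sum $\beta_ty_t(X_t)$. Define the martingale difference
$$\psi'_{t+1}=v_t(X_t)\big(w_{t+1}+\gamma N_t(X_{t+1})-\gamma(K_tN_t)(X_t)\big).$$
The recursion (5.2) gives the identity
$$\beta_t\big(\psi'_{t+1}-y_t(X_t)\big)=\kappa_t\eta_t\Big\langle v_t,\frac{N_{t+1}}{\eta_{t+1}}-\frac{N_t}{\eta_t}\Big\rangle.$$
Apply (5.10) with $a_t=\kappa_t\eta_t$ and $z_t=N_t/\eta_t$, which is bounded by $3H^2$ on $\Omega(N)$. By (5.12), the sum of this identity over $k\le t<m$ is bounded in absolute value by the right side of (5.5). Combining this with (5.13) and $\beta_0\le\kappa_0\eta_0$ proves (5.5) for
$$\psi_{t+1}=\psi'_{t+1}-\sum_{x'}y_t(x')\chi_{t+1}(x')\quad(t<\tau),\qquad\psi_{t+1}=0\quad(t\ge\tau).$$

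Finally, (5.4) follows from the bounds on $v_t$ and $\chi_{t+1}$, the deterministic bound $\|N_t\|\le H^2$, and $\phi_t^2\hat\pi_t(x)\le1/q$. □

### 5.4 Proof of Theorem 3.2

We drop the time index from the parameters and write $B=\beta T$. We work on $\Omega_0$, where $\tau=T$ and $\|G_m\|\le U$. By (2.1), the bound (3.3) follows once we show that
$$\pi_T(x)\Delta(x)\le18U/B\qquad\text{for every }x.\tag{5.14}$$
Fix $x$ and write $\Delta=\Delta(x)$.

Apply Lemma 5.1(c), and use (5.9) with $q=1$ at $m=k$ and $m=T$. For small $c$ and all $k\le T$,
$$\Phi_T(x)-\Phi_k(x)\ge\beta\sum_{t=k}^{T-1}\big(V^*(s)-Q_t(x)\big)-U-1.\tag{5.15}$$

Let $N^*$ be given by (5.2) with the noise $w^*_{t+1}=\gamma\big(V^*(S_{t+1})-(\mathcal PV^*)(X_t)\big)$, and work also on $\Omega(N^*)$. The critic update can be written as
$$Q_{t+1}-Q^*=J_t(Q_t-Q^*)+\alpha\big(w^*_{t+1}-\gamma\Delta(X_{t+1})\big)\mathbf 1_{X_t}.$$
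Since $J_t$ is nonnegative and $Q_0\le Q^*$, induction gives $Q_t\le Q^*+N_t^*$. Consequently
$$\omega_t:=V^*(s)-Q_t(x)+N^*_t(x)\ge\Delta,\qquad e_t(x)\le\omega_t+C\eta.\tag{5.16}$$

**Large gaps.** If $\Delta\ge6H^2\eta$, then $V^*(s)-Q_t(x)\ge\Delta/2$ for all $t$. So (5.15) gives
$$\Phi_T(x)\ge B\Delta/2-U-1.\tag{5.17}$$
For the actor of Algorithm 1, this and (2.1) prove (3.4).

**Small gaps.** The bound (5.14) is trivial if $\Delta\le1/B$. Suppose that $1/B<\Delta<6H^2\eta$. We apply Lemma 5.5 to $N^*$ with the deterministic level $q=p/(B\Delta)\le1$. The conditions on the parameters give
$$\frac{\alpha+\beta\ell_T}{q\Delta}\le Cc,\qquad\frac{\kappa\eta}q\le\frac{6H^2B\kappa\eta^2}p\le Cc,\tag{5.18}$$
where we used $\kappa\eta^2\le\beta\ell_T$.

We first bound the martingale term. For small $c$, Lemma 5.1(a) shows that consecutive values of $\hat\pi_t(x)$ differ by at most a factor of $2$. Hence $\phi_t\le2\phi_{t-1}$. Also $\mathbb P(X_t=x|\mathcal F_{t-1})\le\hat\pi_{t-1}(x)$. By (5.4), there is a constant $C_1$, of the same type as $C$, with
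$$|\psi_{t+1}|\le C_1/q,\qquad\mathbb E[\psi_{t+1}^2|\mathcal F_{t-1}]\le C_1/q.$$
For $t=0$, take $\mathcal F_{-1}$ trivial and use $\phi_0\le|\mathcal A|$.

Put $\lambda=q\Delta/(4HC_1)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E[e^{\lambda\psi_{t+1}}|\mathcal F_{t-1}]\le e^{C_1\lambda^2/q}$. Iterate this separately over even and odd $t$, and combine the two bounds by the Cauchy–Schwarz inequality. This gives
$$\mathbb E\exp\Big(\frac\lambda2\sum_{t=k}^{T-1}\psi_{t+1}\Big)\le\exp\Big(\frac{C_1\lambda^2(T-k)}{2q}\Big).$$
By Markov's inequality and a union bound, except with probability $nTe^{-\ell_T}\le\zeta/4$,
$$\sum_{t=k}^{T-1}\psi_{t+1}\le\frac{(T-k)\Delta}4+\frac{C\ell_T}{q\Delta}\tag{5.19}$$
for all $k<T$ and all pairs $x$ in the present case. The total failure probability is at most $3\zeta/8+\zeta/8+\zeta/4<\zeta$.

Now let $k\in\{0,\dots,T\}$ be the smallest index such that $\hat\pi_t(x)\ge q$ for all $k\le t<T$. On this possibly empty interval, $r_t=1$. By (5.8), $\bar e_t\le ng_t+\bar F_t+C\eta$. By (5.6) and $\|G_T\|\le U$, we have $\beta\sum_{t<T}(g_t+\bar F_t)\le C$. Substituting these bounds, (5.16) and (5.19) into (5.5) gives
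$$\beta\sum_{t=k}^{T-1}N^*_t(x)\le\frac{\beta(T-k)\Delta}4+\frac{C\beta\ell_T}{q\Delta}+\frac{C\kappa\eta}q\Big(1+\beta\sum_{t=k}^{T-1}\omega_t\Big)+\frac{C(\alpha+\beta\ell_T)}q\,\beta(T-k).$$
By (5.18) and $\omega_t\ge\Delta$, for small $c$ the right side is at most $1+\frac\beta2\sum_{t=k}^{T-1}\omega_t$. So (5.15) yields
$$\Phi_T(x)\ge\Phi_k(x)+\beta(T-k)\Delta/2-U-2.$$
If $k\ge1$, minimality of $k$ gives $\pi_k(x)\le2\hat\pi_k(x)\le4\hat\pi_{k-1}(x)<4q$.

**Completing the proof.** By the last paragraph and (5.17), every $x$ with $\Delta>1/B$ satisfies one of the following:

1. $\Phi_T(x)\ge B\Delta/2-U-2$;
2. $\Phi_T(x)\ge\Phi_k(x)-U-2$ for some $k$ with $\pi_k(x)\le4p/(B\Delta)$.

Consider first the actor of Algorithm 1. We have $z\min\{1,e^{u-z}\}\le u$ for $u\ge1$ and $z\ge0$, so case 1 gives $\pi_T(x)\Delta\le2(U+2)/B$. Case 2 gives $\pi_T(x)\Delta\le4e^2/B$. Both bounds imply (5.14), since $U\ge\log(2e)$.

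For the actor (4.2), we have $\Phi_T(x)+U+2\le(2U+3)\pi_T(x)^{-1/2}$ and $\Phi_k(x)\ge\pi_k(x)^{-1/2}$. The two cases give $\pi_T(x)\Delta\le2(2U+3)/B$ and $\pi_T(x)\Delta\le4(2+3/U)^2/B$, respectively. Both imply (5.14), since $U\ge3$. ∎

## 6. Conclusion

We showed that the online, on-policy natural actor-critic algorithm of [7] has sample complexity $\tilde{\mathcal O}(1/\delta^2)$ and regret $\tilde{\mathcal O}(\sqrt T)$. It needs no forced exploration, and only one optimal policy has to be irreducible.

Several questions remain. Our step sizes require an upper bound on a hitting time, and our last-iterate bound requires constant step sizes and $Q_0=0$. We do not know whether the term $\sqrt{\log(1/\delta)}$ can be removed, or whether Algorithm 1 attains the exponent $2$ with polynomial dependence on $H$ without a change of mirror map.

# Appendices

Appendix A proves Lemmas 5.1–5.3, and Appendix B proves the lower bound.

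## A. Proofs of the Auxiliary Lemmas

*Proof of Lemma 5.1.* Fix $s$ and $t$. Write $\pi_b=\pi_t(b|s)$, $\pi_b'=\pi_{t+1}(b|s)$ and $z_b=\beta_t(Q_{t+1}(s,b)-V^*(s))$. Both $\max_b|z_b|$ and $\max_bz_b-\min_bz_b$ are at most $\beta_tH\le1/4$. We claim that, for both actors,
$$|\pi'_a-\pi_a|\le C\pi_a\Big(|z_a|+\sum_b\pi_b|z_b|\Big),\tag{A.1}$$
$$\Big|\Phi_{t+1}(x)-\Phi_t(x)-\sum_b\pi_bz_b+z_a\Big|\le C\beta_t^2.\tag{A.2}$$

For step 3 of Algorithm 1, $\pi_a'=\pi_ae^{z_a}/Z$ with $Z=\sum_b\pi_be^{z_b}\ge1/2$. Then (A.1) follows from $|e^{z_b}-1|\le2|z_b|$. Moreover $\Phi_{t+1}(x)-\Phi_t(x)=\log Z-z_a$. Jensen's inequality and Hoeffding's lemma give $0\le\log Z-\sum_b\pi_bz_b\le\beta_t^2H^2/8$, which is (A.2).

For (4.2), write $(\pi_b')^{-1/2}=\pi_b^{-1/2}-z_b+\lambda$. The total mass decreases in $\lambda$. It is at least one at $\lambda=\min_bz_b$ and at most one at $\lambda=\max_bz_b$. Hence $u_b=\sqrt{\pi_b}\,(z_b-\lambda)$ satisfies $|u_b|\le\beta_tH\le1/4$, and $\sqrt{\pi'_b}=\sqrt{\pi_b}/(1-u_b)$. It follows that
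$$\pi_b'-\pi_b=k_b\,\pi_b^{3/2}(z_b-\lambda),\qquad k_b=\frac{2-u_b}{(1-u_b)^2}\in[1,4].$$
These differences sum to zero, and $\sum_b\pi_b^{3/2}\ge|\mathcal A|^{-1/2}$. So $|\lambda|\le4\sqrt{|\mathcal A|}\sum_b\pi_b|z_b|$, which gives (A.1). Also $\sqrt{\pi'_b}-\sqrt{\pi_b}$ differs from $\pi_b(z_b-\lambda)$ by at most $2u_b^2$. Summing over $b$ and adding $(\pi_a')^{-1/2}-\pi_a^{-1/2}=\lambda-z_a$ gives (A.2).

(a) We have $\|Q_{t+1}-Q_t\|\le H\alpha_t$, $\pi_t\le2\hat\pi_t$, and
$$\hat\pi_{t+1}-\hat\pi_t=(1-\epsilon_{t-1})(\pi_{t+1}-\pi_t)+(\epsilon_{t-1}-\epsilon_t)(\pi_{t+1}-1/|\mathcal A|).$$
The claim now follows from (A.1).

(b) The Bellman equations give $V^{\hat\pi_{t+1}}-V^{\hat\pi_t}=(I-\gamma P^{\hat\pi_{t+1}})^{-1}f$, where
$$f(s)=\sum_a(\hat\pi_{t+1}-\hat\pi_t)(a|s)\big(Q^{\hat\pi_t}(s,a)-V^*(s)\big).$$
Subtracting $V^*(s)$ is allowed because the policy differences sum to zero. By (a), $|\hat\pi_{t+1}(x)-\hat\pi_t(x)|\le C\beta_t\hat\pi_t(x)+d_t$. The identity (5.7) then gives $\|f\|\le C(\beta_tg_t+d_t)$. Finally, $Q^\pi=\mathcal R+\gamma\mathcal PV^\pi$.

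(c) Replacing $(\pi_t,Q_{t+1})$ by $(\hat\pi_t,Q_t)$ in (A.2) costs at most $C\beta_t(\alpha_t+\epsilon_{t-1})$. Sum over $t$, using $\sum_t\beta_t\epsilon_{t-1}\le\beta_0+\sum_t\beta_t\epsilon_t$. □

*Proof of Lemma 5.2.* The bound $\|N_t\|\le H^2$ follows by induction from $\gamma H^2+H=H^2$.

Define scalar processes by $W_0=0$ and
$$W_{t+1}(x)=W_t(x)+\alpha_t\mathbf 1\{X_t=x\}\big(w_{t+1}/\eta_t-W_t(x)\big).$$
Suppose that $W_m(x)>3H$, and let $k-1$ be the last time before $m$ at which $W_t(x)\le H$. Since $\alpha_t\le\eta_t$, we have $H<W_k(x)\le2H$. As long as $\eta_t=1$, the update keeps $|W_{t+1}(x)|\le H$, so necessarily $\eta_k<1$. Since $W_t(x)>H$ for $k\le t<m$,
$$\sum_{t=k}^{m-1}\alpha_t\mathbf 1\{X_t=x\}\big(w_{t+1}/\eta_t-H\big)>H.\tag{A.3}$$

Now fix a deterministic $k\ge1$ with $\eta_k<1$, and put $\lambda=2\ell_k/H$. For $t\ge k$ we have $\eta_t^2=\alpha_t\ell_t$, so Hoeffding's lemma gives
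$$\mathbb E\big[e^{\lambda\alpha_tw_{t+1}/\eta_t}\,\big|\,\mathcal F_t\big]\le e^{\lambda^2\alpha_tH^2/(2\ell_t)}\le e^{\lambda\alpha_tH}.$$
Thus the exponential of $\lambda$ times the sum in (A.3) is a supermartingale in $m$. By Ville's inequality, (A.3) holds for some $m$ with probability at most $e^{-2\ell_k}$. A union bound over $k$, $x$ and both signs shows that $\sup_t\|W_t\|\le3H$, except with probability $2n\sum_{k\ge1}e^{-2\ell_k}\le\zeta/8$.

On this event let $Z_t=N_t/\eta_t-W_t$. Only the entry at $X_t$ changes at step $t$, and
$$Z_{t+1}(X_t)=(1-\alpha_t)Z_t(X_t)+\gamma\alpha_t(Z_t+W_t)(X_{t+1}).$$
By induction $\|Z_t\|\le3\gamma H^2$. Hence $\|N_t\|/\eta_t\le3\gamma H^2+3H=3H^2$.

Finally, (5.2) gives $\|N_{t+1}-N_t\|\le C\alpha_t+(\eta_t-\eta_{t+1})\|N_{t+1}\|/\eta_{t+1}$, which proves the last claim. □

*Proof of Lemma 5.3.* Fix $x=(s,a)$ and $\pi\in\Pi$. Let $h^\pi(s')$ be the expected hitting time of $s$ from $s'$, with $h^\pi(s)=0$. Away from $s$, the vector $h^\pi$ consists of the row sums of $(I-\tilde P^\pi)^{-1}$, where $\tilde P^\pi$ is $P^\pi$ with the row and column of $s$ removed. This inverse is nonnegative, and its row sums are at most $\bar D$. By the resolvent identity, $h^\pi$ is $C$-Lipschitz on $\Pi$. The mean return time formula
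$$1/\mu^\pi(s)=1+(P^\pi h^\pi)(s)$$
now gives the claims about $\mu^\pi$.

Conditioning on the first step gives $P^\pi h^\pi=h^\pi-1+\mathbf 1_s/\mu^\pi(s)$. Put $u^\pi=\mathbf 1_x-\rho^\pi(x)\mathcal Ph^\pi$. Then
$$K^\pi u^\pi=\mathcal P\big(\pi(x)\mathbf 1_s-\rho^\pi(x)P^\pi h^\pi\big)=\rho^\pi(x)(1-\mathcal Ph^\pi).$$
So $u^\pi$ solves the Poisson equation $u^\pi-K^\pi u^\pi=\mathbf 1_x-\rho^\pi(x)$. It is bounded by $C$ and $C$-Lipschitz on $\Pi$.

For $t<\tau$, let $u_t=u^{\hat\pi_t}$ and $\chi_{t+1}(x)=u_t(X_{t+1})-(K_tu_t)(X_t)$. Set $\chi_{t+1}(x)=0$ otherwise. The variance bound follows from
$$|u_t(x')|\le\mathbf 1\{x'=x\}+\bar D\hat\pi_t(x),\qquad K_t(X_t,x)\le\hat\pi_t(x).$$
For $t<\tau$, the Poisson equation gives
$$\mathbf 1\{X_t=x\}-\rho_t(x)-\chi_{t+1}(x)=u_t(X_t)-u_t(X_{t+1}).$$
Apply (5.10) with $a_t=\beta_t$, $v_t=y_tu_t$ and $z_t=\mathbf 1_{X_t}$. By (5.3) and Lemma 5.1(a), $\|v_{t+1}-v_t\|\le CY(\alpha_t+d_t)$. Since $\sum_t\beta_td_t\le2\beta_0$, the result follows. □

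## B. Proof of Proposition 3.1

Let $\mathcal S=\{0,1\}$, $\mathcal A=\{1,2\}$, $\mathcal R(s,a)=s$ and $b=2\delta/\gamma\le1/4$. In MDP $i\in\{1,2\}$, the next state is $1$ with probability $1/2+b$ if action $i$ is played, and with probability $1/2-b$ otherwise. All transition probabilities are at least $1/4$, so $D(\pi)\le4$ for every policy.

The transitions do not depend on the current state, so $V^*(1)-V^*(0)=1$. The wrong action therefore has gap $2\gamma b=4\delta$. By (2.1), a $\delta$-optimal policy for MDP $i$ has $\pi(i|0)\ge3/4$. The output of the algorithm thus identifies $i$ with error probability at most $\zeta$.

Whichever action is played, the Kullback–Leibler divergence between the two transition laws is
$$2b\log\frac{1+2b}{1-2b}\le16b^2.$$
By the chain rule, the laws $\mathbb P_1,\mathbb P_2$ of the whole interaction have divergence at most $16b^2T$. The Bretagnolle–Huber inequality [12, Theorem 14.2] states that $\mathbb P_1(A)+\mathbb P_2(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_2)}$ for every event $A$. Hence $2\zeta\ge\frac12e^{-16b^2T}$, which rearranges to the claim. ∎
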